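\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\RMSE}{RMSE}

\title{Learning the trajectories of piecewise-smooth dynamical systems:\\ sharp logarithmic rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
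Neural networks with a prescribed discontinuity set can approximate a piecewise-smooth vector field uniformly in each of its regions. A learned model is, however, judged by its trajectories. In this work, we ask how accurately the trajectories can be learned over a fixed time horizon when the switching hyperplanes are known. We consider systems whose jumps are tangent to the hyperplanes, a class which contains the PP04 climate model. For Lipschitz pieces on any hyperplane arrangement, a vector-field error $\eps$ gives a root-mean-square rollout error of at most $C/\log(1/\eps)$. This is optimal already for one switching line in the plane. Moreover, the minimax rollout error from $N$ trajectories, with or without noise, is of exact order $1/\log N$, although the vector field is learned at a polynomial rate. For pieces of H\"older smoothness $\beta\in[1,2]$ and parallel hyperplanes, the exact order is $(\log N)^{-(\beta+1)/2}$. The lower bound holds for every $\beta\ge1$, so no finite degree of smoothness restores a polynomial rate. We also construct a fixed, autonomous, piecewise-constant system whose flow is only logarithmically stable.
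\end{abstract}

\section{Introduction}

Drop two leaves side by side where a fast current runs past still water. While both stay on one side of the seam, they remain together. If one slips across a moment before the other, it is carried ahead, and the more slowly they cross, the larger its lead.

This is a piecewise-smooth system whose velocity jumps \emph{along} the switching surface, while the normal velocity is continuous. Such Filippov systems are called \emph{refracting} \cite{filippov,simpson}. They arise whenever the variables that trigger a switch differ from those on which it acts, as in the PP04 model of the ice ages \cite{paillard}. They have no sliding regions, so one might expect them to be the easiest discontinuous systems to learn.

Murari, Jansson, Budd and Sch\"onlieb \cite{murari} learn piecewise-smooth systems with networks whose discontinuities lie on a given hyperplane arrangement. They prove that these networks approximate the vector field uniformly off the arrangement, and they evaluate them by the root-mean-square error (RMSE) of their rollouts. Two of their three benchmarks are refracting. We ask what connects their theorem to their metric: \emph{how small is the rollout RMSE when the vector field is accurate to within $\eps$, and can any other way of learning do better?}

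For smooth systems, the vector field can be estimated at polynomial rates \cite{schotz,schotzsiebel,henneuse}, and Gr\"onwall's inequality transfers these rates to trajectories. For discontinuous systems, two lines of work are relevant. The first studies one trajectory at a time. Filippov proved that approximate solutions converge when the limiting solution is unique, without a rate \cite{filippov}. Near a trajectory with transversal crossings, perturbations are propagated by saltation matrices \cite{dibernardo}, and Tripathi and Raissi \cite{tripathi} recently proved an error bound for learned hybrid solutions that is linear in the defect. Its constants depend on the reference trajectory. An average over initial conditions must also include trajectories that nearly graze a hyperplane or cross it very many times.

The second line of work studies flows of rough vector fields. Ambrosio \cite{ambrosio} constructed the flow of a field of bounded variation ($BV$) with bounded divergence, and refracting fields are of this type. Crippa and De Lellis \cite{crippa} proved logarithmic stability for $W^{1,p}$ fields with $p>1$, which excludes jumps. Estimates that allow jumps include the field-dependent bounds of \cite{jabin,nguyen}, the bounds of \cite{bonicatto} for autonomous planar fields, and the uniform bound of tower type in \cite{huysmans}. See \cite{bcdj,bourabee} for recent work on the related regularity and mixing problems. To our knowledge, the optimal stability rate for piecewise-smooth fields has not been determined, nor has the number of trajectories needed to learn their flows.

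\paragraph{Main contributions}
We obtain three results.

First, we bound the amplification of errors in a refracting system, with no transversality assumption and no bound on the number of crossings. An error $\eps$ grows to at most $\eps e^{\Lambda}$, where $\Lambda$ depends on the initial condition. For Lipschitz pieces on any arrangement, $\Lambda$ exceeds $\lambda$ with probability $O(\lambda^{-2})$. For pieces of smoothness $\beta\in[1,2]$ and parallel hyperplanes, this improves to $O(\lambda^{-\beta-1})$.

Second, we show that these exponents are optimal and that they limit every learning method. We determine, up to constants, the worst-case rollout RMSE as a function of the vector-field error, of the number of training trajectories, and of the number of bits in the model. For Lipschitz pieces, an RMSE of $\delta$ requires $e^{c/\delta}$ trajectories, even if they are chosen adaptively and observed exactly.

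Third, we exhibit a piecewise-constant autonomous system in $\R^4$ whose rollouts are moved by at least $c(\log(1/\eps))^{-3}$ in RMSE by a smooth forcing of size $\eps$.

\paragraph{Outline of the paper}
Section~\ref{sec:background} introduces the systems. Section~\ref{sec:learning} describes the learning problem and states the rates, which are proved in Section~\ref{sec:theory}. Section~\ref{sec:example} contains the piecewise-constant example, and Section~\ref{sec:conclusion} discusses the scope of the results. Three auxiliary lemmas are proved in Appendix~\ref{app:proofs}.

\section{Refracting piecewise-smooth systems}\label{sec:background}

Fix $d\ge2$, $T>0$ and $M\ge2$. Let $H_r=\{s_r=0\}$, $r=1,\dots,R$, be distinct hyperplanes in $\R^d$, where $s_r(x)=a_r^\top x+b_r$ and $|a_r|=1$. Their union is $\Sigma$, and the components of $\R^d\setminus\Sigma$ form the partition $P=\{\p_1,\dots,\p_K\}$. We study
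\begin{equation}\label{eq:system}
\dot x=f(x,t):=f_k(x,t),\qquad x\in\p_k,\quad t\in[0,T],
\end{equation}
in the sense of Filippov, with each $f_k$ defined on $\R^d\times\R$.

The initial condition $x_0$ has the uniform law $\mu$ on a box $\Omega$ whose interior meets $H_1$. We fix a closed ball $B$ containing all points within distance $(M+1)T+2$ of $\Omega$. Constants $c,C>0$ may change between occurrences. They depend only on $d,T,M,\Omega,B$, the arrangement, and the smoothness $\beta$ and noise level $\sigma$ introduced below.

For $\beta\ge1$, we write $\|u\|_\beta\le M$ if the derivatives of $u$ in $(x,t)$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$ in operator norm, and the last of them is H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. Thus $\beta=1$ means bounded and Lipschitz.

\begin{definition}[Refracting systems]
The class $\mathcal R^\beta$ consists of the fields \eqref{eq:system} such that $\|f_k\|_\beta\le M$ for all $k$, and $a_r^\top f_k=a_r^\top f_{k'}$ at all times on every facet of $H_r$ shared by two regions $\p_k$ and $\p_{k'}$.
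\end{definition}

Set $D_r(x)=\min\{1,\min_{r'\ne r}|s_{r'}(x)|\}$. For $f\in\mathcal R^\beta$, the normal velocity $\nu_r=a_r^\top f$ extends continuously across $H_r$ where $D_r>0$. It is $M$-Lipschitz in $(x,t)$ when $x$ ranges over a ball that meets no other hyperplane. On the open facets of $H_r$, we write $\nu$ and $D$ for $\nu_r$ and $D_r$.

The field $f$ is locally $BV$. The facet terms in its distributional divergence cancel, so $|\operatorname{div}f|\le dM$. We use the following part of Ambrosio's theorem \cite{ambrosio}. If $f$ is bounded, belongs to $L^1([0,T];BV_{\rm loc})$ and has bounded divergence, then there is a measurable family of absolutely continuous solutions $x(t;x_0)$, defined for almost every $x_0$, such that $x(t;\cdot)$ maps Lebesgue measure to a measure of density at most $\exp(T\|\operatorname{div}f\|_\infty)$. We call these the \emph{reference trajectories}. They satisfy
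\begin{equation}\label{eq:density}
\mu\{x_0:x(t;x_0)\in A\}\le C\operatorname{vol}(A\cap B)
\end{equation}
for all Borel sets $A$ and all $t\in[0,T]$. After discarding a null set of initial conditions, they spend zero time on $\Sigma$.

We compare them with approximate solutions, using a variant of Filippov's notion \cite{filippov}.

\begin{definition}[Approximate solutions]
Let $0<\eps\le1$. An absolutely continuous curve $\tilde x:[0,T]\to\R^d$ is an \emph{$\eps$-solution from $x_0$} if $|\tilde x(0)-x_0|\le\eps$ and, for almost every $t$, its velocity is within $\eps$ of
\[
\conv\{f_k(\tilde x(t),t):\dist(\tilde x(t),\p_k)\le\eps\}.
\]
\end{definition}

\begin{remark}[The role of the normal jump]
After a cut-off outside a bounded set, the piecewise-linear oscillator and the PP04 model in \cite{murari} belong to $\mathcal R^2$ for a suitable $M$, with two parallel hyperplanes and one hyperplane respectively. The remaining benchmark, dry friction, is one-sided Lipschitz. Gr\"onwall's inequality therefore gives it a rollout error $O(\eps)$ when the switching line is known.

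Some condition on the normal jump is needed for our question to make sense. For $\dot x_1=-\cos(\pi t/T)\sign x_1$, every solution with $|x_1(0)|<T/\pi$ lies on the switch at time $T/2$, and may then leave it on either side.
\end{remark}

\section{Learning the trajectories}\label{sec:learning}

\subsection{Dataset}

The learner knows the arrangement. It chooses $N$ initial states and times $(x_0^n,t_0^n)$, together with sampling times $t_j^n\in[t_0^n,T]$. The choices may be random and may depend on the trajectories already seen. It observes
\[
y_j^n=x^n(t_j^n)+\eta_j^n,\qquad \eta_j^n\sim\mathsf N(0,\sigma^2I_d)\ \text{independent},
\]
where $\sigma\ge0$ is fixed and $x^n$ is a Filippov solution with $x^n(t_0^n)=x_0^n$. If there are several solutions, one is selected by a fixed rule that depends only on the set of solutions. The random design of \cite{murari} is one possible strategy, so our lower bound applies to it.

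\subsection{Models and evaluation metric}

A \emph{predictor} is any measurable map $(t,x_0)\mapsto\hat x(t;x_0)$. Its rollout error is given by
\[
\RMSE(\hat x,f)^2=\int_\Omega\frac1T\int_0^T|\hat x(t;x_0)-x(t;x_0)|^2\dd t\dd\mu(x_0).
\]

The geometry-preserving class $\mathcal F_P^d$ of \cite[Definition 4.1]{murari} consists of networks $g(x,t)=\Psi(x,t,\Phi(z_P(x)))$, where $z_P$ encodes the region of $x$ and $\Psi$ is a ReLU network. We need two facts from \cite[Theorems 4.1 and 4.2, and their proofs]{murari}. On each region, $g$ is the restriction of a ReLU network. Conversely, given a compact set and one ReLU network for each region, some $g\in\mathcal F_P^d$ agrees with them on that set, off $\Sigma$.

Let $\|g-f\|_\infty$ be the supremum of $|g-f|$ over $(B\setminus\Sigma)\times[0,T]$. It can be made arbitrarily small. A \emph{rollout} of $g$ is a measurable choice of Filippov solutions of $g$. If $\|g-f\|_\infty\le\eps\le1$, these stay in the interior of $B$ and are $\eps$-solutions of \eqref{eq:system}.

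\subsection{The rates}

We measure the difficulty of the problem in three ways:
\begin{align*}
\mathcal E_{\rm field}(\eps)&=\sup\bigl\{\RMSE(\hat x,f): f\in\mathcal R^\beta,\ \hat x\text{ a rollout of }g\in\mathcal F_P^d,\ \|g-f\|_\infty\le\eps\bigr\},\\
\mathcal E_{\rm data}(N)&=\inf_{\text{learners}}\ \sup_{f\in\mathcal R^\beta}\bigl(\E\RMSE(\hat x,f)^2\bigr)^{1/2},\\
\mathcal E_{\rm bits}(N)&=\inf_{\#\mathcal X\le2^N}\ \sup_{f\in\mathcal R^\beta}\ \min_{\hat x\in\mathcal X}\RMSE(\hat x,f).
\end{align*}
In the second line, the learner sees $N$ trajectories and returns any predictor. In the third, $\mathcal X$ is any family of predictors, for instance an architecture whose weights are stored in $N$ bits.

\begin{theorem}[Sharp rollout rates]\label{thm:main}
Let $\beta\ge1$ and $\gamma=(\beta+1)/2$. For all sufficiently small $\eps$ and large $N$,
\[
\mathcal E_{\rm field}(\eps)\ge\frac{c}{(\log(1/\eps))^\gamma},\qquad
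\mathcal E_{\rm data}(N)\ge\frac{c}{(\log N)^\gamma},\qquad
\mathcal E_{\rm bits}(N)\ge\frac{c}{(\log N)^\gamma}.
\]
Suppose in addition that
\begin{equation}\label{eq:cases}
\beta=1,\qquad\text{or}\qquad 1<\beta\le2\ \text{ and the hyperplanes are parallel}.
\end{equation}
Then the three reverse inequalities hold with $C$ in place of $c$, and the last two are attained by rollouts of networks in $\mathcal F_P^d$.
\end{theorem}

A single hyperplane counts as a parallel arrangement. Since $\mathcal R^\beta\subset\mathcal R^1$, all three errors lie between two negative powers of the logarithm for every arrangement and every $\beta\ge1$.

\section{Theoretical analysis}\label{sec:theory}

We first bound the growth of errors along reference trajectories. We then build systems that attain this growth, and finally deduce Theorem~\ref{thm:main}.

\subsection{Analysis of error propagation}\label{sec:upper}

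Throughout this subsection, $f\in\mathcal R^\beta$ with $1\le\beta\le2$. A reference trajectory has \emph{clearance} $m\in(0,1]$ if $x(0)$ and $x(T)$ are at distance at least $m$ from $\Sigma$ and, for all $r$ and $t$,
\[
|s_r(x(t))|<m\quad\Longrightarrow\quad D_r(x(t))\ge m\ \text{ and }\ |\nu_r(x(t),t)|\ge m.
\]
This property persists when $m$ decreases. Let $m(x_0)$ be the largest clearance of the form $2^{-j}$, $j\ge0$, or zero if there is none.

\begin{lemma}[Clearance]\label{lem:clearance}
For every $\delta>0$, $\mu\{m<\delta\}\le C\sqrt\delta$.
\end{lemma}

Almost every trajectory therefore meets $\Sigma$ at finitely many times $0<t_1<\dots<t_n<T$, each a transversal crossing of one hyperplane. The next lemma is a one-sided form of Rice's formula for these crossings.

\begin{lemma}[Flux bound]\label{lem:flux}
For every Borel function $\psi\ge0$ on $\Sigma\times[0,T]$,
\[
\int\sum_{i=1}^n\psi(x(t_i),t_i)\dd\mu\le C\int_0^T\!\!\int_{\Sigma\cap B}\psi\,|\nu|\dd\mathcal H^{d-1}\dd t.
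\]
\end{lemma}

For $\beta>1$, let $G$ be the norm of the gradient of $\nu$ with respect to time and the directions along the facet. For $\beta=1$, set $G=0$.

\begin{lemma}[Size of the near-grazing set]\label{lem:grazing}
Let $0<\rho\le1$ and $\alpha_\rho=\rho G+\rho^\beta$. Then
\[
\int_0^T\!\!\int_{\Sigma\cap B}\alpha_\rho\mathbf 1_{\{|\nu|\le\alpha_\rho\}}\dd\mathcal H^{d-1}\dd t\le C\rho^\beta.
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:proofs}.

In the rest of this subsection, $v_i=\nu(x(t_i),t_i)$ and $G_i=G(x(t_i),t_i)$, and $\tau_i=t_i-t_{i-1}$ for $i\ge2$. Crossing $i\ge2$ is a \emph{return} if crossings $i-1$ and $i$ lie on the same hyperplane. Set
\[
q_i=\begin{cases}G_i\tau_i+\tau_i^\beta,&\text{if crossing $i$ is a return},\\ 1,&\text{otherwise}.\end{cases}
\]

\begin{proposition}[Error along one trajectory]\label{prop:product}
There is a constant $C_0\ge1$ such that, if the reference trajectory from $x_0$ has clearance $m$, then every $\eps$-solution from $x_0$ satisfies
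\[
\sup_{t\in[0,T]}|\tilde x(t)-x(t)|\le\eps\,\frac{C_0}{m^3}\prod_{i=1}^n\frac{C_0q_i}{|v_i|}.
\]
\end{proposition}

Multiplying the norms of the saltation matrices would give a factor $C/|v_i|$ for every crossing. The extra factor $q_i$ is what makes the final bound sharp. It appears because the delay at a crossing depends only on the normal error. A tangential jump leaves that error unchanged, and the tangential error it creates needs time to feed back into it.

\begin{proof}
\emph{Step 1: returns.} Let crossing $i$ be a return to a hyperplane $H$ with normal $a$. Let $\p_k$ be the region visited during $(t_{i-1},t_i)$, and put $\varphi=a^\top f_k$. Within distance $(M+2)\tau_i$ of $(x(t_i),t_i)$,
\begin{equation}\label{eq:tangential}
\text{$\varphi$ is Lipschitz in the directions of $H\times\R$, with constant }G_i+C\tau_i^{\beta-1}\le Cq_i/\tau_i.
\end{equation}
The values of $\varphi$ at the two crossings are $v_{i-1}$ and $v_i$, which have opposite signs. Hence
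\begin{equation}\label{eq:return}
|v_{i-1}|+|v_i|\le Cq_i.
\end{equation}
For the other crossings, $|v_i|\le M=Mq_i$. So all factors in the product are at least one when $C_0$ is large.

\emph{Step 2: crossing windows.} Let $c_1=1/(16M^2)$, and suppose that $|s_r(x(t'))|\le m/2$ for some $r$ and $t'$. The clearance at the endpoints shows that the interval $|t-t'|\le2c_1m$ lies in $[0,T]$. On this interval, $x(t)$ stays within $m/8$ of $x(t')$, so it meets no other hyperplane. Also, $\nu_r(x(t),t)$ differs from its value at $t'$ by at most $m/4$.

It follows that the windows $I_i=[t_i-c_1m,t_i+c_1m]$ are disjoint. If $s$ is the switching function of crossing $i$, then $s(x(t))$ is monotone on $I_i$, with slope at least $|v_i|/2$ in modulus. Outside the windows, $\dist(x(t),\Sigma)\ge c_1m^2/2$, since a smaller distance would force a crossing within time $c_1m$.

Put $z=\tilde x-x$ and $c_2=c_1/4$. In Steps 3--5 we work on an interval $[0,t_*]$ on which
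\begin{equation}\label{eq:bootstrap}
|z|+\eps\le c_2m^2.
\end{equation}

\emph{Step 3: differential inequalities.} On $I_i$, let $H$, $s$ and $a$ refer to the hyperplane of crossing $i$. Call $t\in I_i$ \emph{exceptional} if $|s(x(t))|\le|a^\top z(t)|+\eps$. At every other time, inside or outside the windows, the only region within $\eps$ of $\tilde x(t)$ is the one containing $x(t)$. Thus, almost everywhere,
\begin{equation}\label{eq:full}
|\dot z|\le M|z|+\eps+2M\,\mathbf 1_{\{t\text{ exceptional}\}}.
\end{equation}

Now let $t\in I_i$ and $x(t)\in\p_k$. If another region $\p_{k'}$ is within $\eps$ of $\tilde x(t)$, then it is the neighbour of $\p_k$ across $H$, and $|s(\tilde x)|\le|a^\top z|+\eps$. The projection of $\tilde x$ onto $H$ is less than $m$ away from $x(t_i)$, so it lies on their common facet. The refracting condition then gives $|a^\top(f_{k'}-f_k)(\tilde x,t)|\le2M(|a^\top z|+\eps)$. Therefore
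\begin{equation}\label{eq:normal}
|a^\top\dot z|\le|a^\top f_k(\tilde x,t)-a^\top f_k(x,t)|+2M|a^\top z|+3M\eps.
\end{equation}
This also holds outside the windows, for any unit vector $a$. On $I_i$, \eqref{eq:bootstrap} and \eqref{eq:normal} give
\[
|a^\top\dot z|\le3M(|z|+\eps)\le m/4\le|v_i|/4.
\]

\emph{Step 4: the delay at a crossing.} Let $u_i$ be the first exceptional time in $I_i\cap[0,t_*]$, and set
\[
\theta_i=\frac{|a^\top z(u_i)|+\eps}{|v_i|}.
\]
If there is no such time, set $\theta_i=0$. Since $t_i$ is exceptional, $u_i\le t_i$ whenever $u_i$ exists. A later exceptional time $t\in I_i\cap[0,t_*]$ satisfies
\[
\tfrac12|v_i|(t-u_i)\le|s(x(t))|+|s(x(u_i))|\le2|v_i|\theta_i+\tfrac14|v_i|(t-u_i),
\]
so $t-u_i\le8\theta_i$. Taking $t=t_i$, we obtain
\begin{equation}\label{eq:atcrossing}
|a^\top z(t_i)|\le3|v_i|\theta_i\qquad\text{if }t_i\le t_*.
\end{equation}
Let $V_i=\eps/m+\theta_1+\dots+\theta_i$. Gr\"onwall's inequality and \eqref{eq:full} give
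\begin{equation}\label{eq:gronwall}
|z|+\eps\le CV_{i-1}\ \text{ on }[0,u_i],\qquad |z|+\eps\le CV_n\ \text{ on }[0,t_*].
\end{equation}

\emph{Step 5: the recursion.} We claim that $\theta_i\le Cq_iV_{i-1}/|v_i|$. We may assume that $u_i$ exists. If crossing $i$ is not a return, the claim follows from \eqref{eq:gronwall}.

For a return, \eqref{eq:normal} holds with the same $a$ and $k$ throughout $[t_{i-1},u_i]$. There $|z|\le c_2m^2\le\tau_i$, so \eqref{eq:tangential} applies. Splitting $z$ into its tangential and normal parts, and using \eqref{eq:gronwall}, we find
\[
|a^\top\dot z|\le3M|a^\top z|+C(q_i/\tau_i)V_{i-1}+3M\eps.
\]
Gr\"onwall's inequality, together with \eqref{eq:atcrossing} at crossing $i-1$, yields
\[
|a^\top z(u_i)|+\eps\le C\bigl(|v_{i-1}|\theta_{i-1}+q_iV_{i-1}+\eps\bigr).
\]
Now $\theta_{i-1}\le V_{i-1}$ and $\eps=mV_0\le|v_i|V_{i-1}$. By \eqref{eq:return}, the right-hand side is at most $Cq_iV_{i-1}$, which proves the claim.

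\emph{Step 6: conclusion.} By Steps 1 and 5, $V_i\le(Cq_i/|v_i|)V_{i-1}$ for every $i$. Hence, as long as \eqref{eq:bootstrap} holds,
\[
|z|+\eps\le\Pi:=\frac{C\eps}{m}\prod_{i=1}^n\frac{Cq_i}{|v_i|},
\]
and we may assume $\Pi\ge2\eps$. If $\Pi<c_2m^2$, then by continuity \eqref{eq:bootstrap} holds on all of $[0,T]$, and $|z|\le\Pi$ there. Otherwise, the trivial bound gives $|z|\le1+(2M+1)T\le C\Pi/m^2$. The proposition follows in both cases.
\end{proof}

We can now average over the initial condition.

\begin{theorem}[Distribution of the error amplification]\label{thm:tail}
Assume \eqref{eq:cases} and let $f\in\mathcal R^\beta$. There is a function $\Lambda$ on $\Omega$ with
\[
\mu\{\Lambda>\lambda\}\le C\lambda^{-(\beta+1)},\qquad\lambda>0,
\]
such that, for almost every $x_0$ and every $\eps\in(0,1]$, all $\eps$-solutions from $x_0$ satisfy
\[
\sup_{t\in[0,T]}|\tilde x(t)-x(t;x_0)|\le\eps\,e^{\Lambda(x_0)}.
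\]
In particular, the Filippov solution from almost every $x_0$ is unique. For $\eps\le1/2$, every measurable family of $\eps$-solutions satisfies
\begin{equation}\label{eq:rmse}
\Bigl(\int\sup_{t\in[0,T]}|\tilde x(t;x_0)-x(t;x_0)|^2\dd\mu\Bigr)^{1/2}\le\frac{C}{(\log(1/\eps))^{(\beta+1)/2}}.
\end{equation}
\end{theorem}

The proof splits the cost of each crossing at a time scale $\rho$. One part is charged to the time since the previous crossing, and sums to $O(1/\rho)$ on every trajectory. The other part is small on average.

\begin{proof}
Let $\Lambda$ be the logarithm of the factor multiplying $\eps$ in Proposition~\ref{prop:product}, with $m=m(x_0)$. Fix $0<\rho\le1$.

At a return, $q_i\le\alpha_\rho\max\{u,u^\beta\}$, where $u=\tau_i/\rho$ and $\alpha_\rho$ is evaluated at the crossing. Since $\log(C_0\max\{u,u^\beta\})\le2C_0u$,
\[
\log\frac{C_0q_i}{|v_i|}\le\frac{2C_0\tau_i}{\rho}+\log_+\frac{\alpha_\rho}{|v_i|}.
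\]
If crossing $i\ge2$ is not a return, the trajectory has come from another hyperplane, so $D(x(t_i))\le M\tau_i$. With $\alpha'_\rho=C_0e^{-D/\rho}$, this gives
\[
\log\frac{C_0}{|v_i|}\le\frac{M\tau_i}{\rho}+\log_+\frac{\alpha'_\rho}{|v_i|}.
\]
The first crossing contributes at most $\log(C_0/m)$. Since $\sum_i\tau_i\le T$,
\[
\Lambda\le\frac{C_1}{\rho}+4\log\frac1m+W_\rho,\qquad
W_\rho=\sum_{i=1}^n\Bigl(\log_+\frac{\alpha_\rho}{|v_i|}+\log_+\frac{\alpha'_\rho}{|v_i|}\Bigr).
\]

Apply Lemma~\ref{lem:flux}, the inequality $v\log_+(\alpha/v)\le\alpha\mathbf 1_{\{v\le\alpha\}}$ and Lemma~\ref{lem:grazing}. They give
\[
\int W_\rho\dd\mu\le C\rho^\beta+C\int_{\Sigma\cap B}e^{-D/\rho}\dd\mathcal H^{d-1}.
\]
For $r'\ne r$, the function $s_{r'}$ on $H_r$ is either non-constant and affine, or a non-zero constant. The last integral is therefore $O(\rho)$ in general, and $O(e^{-c/\rho})$ for parallel hyperplanes. Under \eqref{eq:cases}, we conclude that $\int W_\rho\dd\mu\le C\rho^\beta$.

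For $\lambda\ge3C_1$, choose $\rho=3C_1/\lambda$. Lemma~\ref{lem:clearance} and Markov's inequality give
\[
\mu\{\Lambda>\lambda\}\le\mu\{m<e^{-\lambda/12}\}+\mu\{W_\rho>\lambda/3\}\le C\lambda^{-(\beta+1)}.
\]
For smaller $\lambda$ the bound is trivial. Uniqueness follows because a Filippov solution is an $\eps$-solution for every $\eps$. Finally, take $\lambda=\frac12\log(1/\eps)$. The error is at most $\sqrt\eps$ where $\Lambda\le\lambda$ and at most $C$ elsewhere, which proves \eqref{eq:rmse}.
\end{proof}

\begin{remark}[Geometry and solver errors]
The learned model need not be refracting, and its solutions need not be unique. Its hyperplanes may also be misplaced. It suffices that, inside $B$, each learned region lies within $\eps$ of some $\p_k$ and carries an $\eps$-approximation of $f_k$.

Time stepping is covered too. Suppose that such a model takes its values on the switches from adjacent regions, and is integrated with a small step $h$ by an explicit Runge--Kutta method with non-negative weights, such as RK4. All stages lie within $Ch$ of the piecewise-linear interpolant. The interpolant is then a $C(\eps+h)$-solution, and \eqref{eq:rmse} applies without event detection.
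\end{remark}

\subsection{An amplifier with a single switch}\label{sec:amplifier}

The lower bounds rest on the planar system
\begin{equation}\label{eq:model}
\frac{\mathrm dY}{\mathrm d\tau}=\mathbf 1_{\{S>2L\}},\qquad\frac{\mathrm dS}{\mathrm d\tau}=v(Y,\tau),
\end{equation}
with state $Z=(Y,S)$. This is the current and the still water of the introduction, together with a cross-flow $v$ that we are free to choose. Fix a smooth function $\zeta$ of integral one, positive on $(0,1)$ and zero elsewhere.

\begin{proposition}[Exponential amplification]\label{prop:amplifier}
There are constants $L\ge1$ and $c_*,C_*>0$ with the following property. Let $0<\xi\le1/2$ and $\tau_*=C_*\log(1/\xi)$. Then there are a smooth function $v$ and a Borel set $E\subset[-L,L]^2$ of area at least $c_*$ such that:
\begin{enumerate}
\item $v$ is $4L$-periodic in $Y$ and vanishes for $\tau\notin[0,\tau_*]$. It is bounded independently of $\xi$, as is each of its derivatives.
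\item For $Z\in E$, the solutions of \eqref{eq:model} starting from $Z$ and $Z+(0,\xi)$ at $\tau=0$ meet the switch only transversally. For all $\tau\ge\tau_*$, their $Y$-coordinates differ by at least $\tau-\tau_*$.
\end{enumerate}
\end{proposition}

We find a sequence of shears that separates nearby points, and then let the switch carry it out. Stirring by random shears is a standard device in the study of mixing \cite{pierrehumbert}. We use the identity
\begin{equation}\label{eq:herman}
\frac1{2\pi}\int_0^{2\pi}\log|AQ_\theta e|\dd\theta=\log\frac{\|A\|+\|A\|^{-1}}2,\qquad A\in SL_2(\R),\ |e|=1,
\end{equation}
where $Q_\theta$ is the rotation through $\theta$; see \cite{avila}.

\begin{proof}
\emph{Step 1: a local stirring map.} Let $k\in C_c^\infty(\R)$ satisfy $k(u)=u$ near zero. Set $h_1(Y,S)=(Y+k(S),S)$, $h_2(Y,S)=(Y,S+k(Y))$ and $\Xi=h_1h_2h_1^{-1}h_2^{-1}$. If $|Y|$ or $|S|$ is large, one of the two shears acts trivially and the other cancels. Thus $\Xi$ is an area-preserving diffeomorphism, equal to the identity outside a disc $|Z|\le r_0$. Its derivative at the origin is $\left(\begin{smallmatrix}3&-1\\1&0\end{smallmatrix}\right)$, which has norm greater than one. Hence
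\[
\kappa:=\int_{\R^2}\log\frac{\|D\Xi\|+\|D\Xi\|^{-1}}2\dd Z>0.
\]

Choose $X$ uniformly in the disc $|X|\le r_1$, where $r_1>r_0$, and choose an independent uniform angle $\theta$. Define
\[
\Xi_{X,\theta}(Z)=X+Q_\theta^{-1}\,\Xi(Q_\theta(Z-X)).
\]
These maps are the identity outside $\mathbb D=\{|Z|\le r_1+r_0\}$. Let $e$ be a unit vector. For $|Z|\le r_1-r_0$, a change of variables in $X$ and \eqref{eq:herman} give
\[
\E\log|D\Xi_{X,\theta}(Z)e|=\frac{\kappa}{\pi r_1^2}.
\]
For the other $Z\in\mathbb D$, this expectation is at least $-C/r_1^2$ with $C$ independent of $r_1$, because $|Z-X|\le r_0$ has probability at most $r_0^2/r_1^2$. These points form a fraction $O(1/r_1)$ of $\mathbb D$. We can therefore fix $r_1$ so that the expectation has a bounded lower bound $\psi(Z)$, independent of $e$, whose mean over $\mathbb D$ is some $3\kappa_0>0$.

\emph{Step 2: separation.} Let $Z_0$ be uniform on $\mathbb D$ and $Z_0'=Z_0+(0,\xi)$. Let $Z_j,Z_j'$ be their images under $j$ successive independent copies of $\Xi_{X,\theta}$, and put $\Delta_j=|Z_j-Z_j'|$. Each $Z_j$ is uniform on $\mathbb D$. Both points remain in the disc of radius $r_2=r_1+r_0+1$.

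The maps are uniformly bi-Lipschitz and have uniformly bounded second derivatives. There is thus a $\delta_*>0$ such that, given the past, the expectation of $\log(\Delta_{j+1}/\Delta_j)$ is at least $\psi(Z_j)-\kappa_0$ when $\Delta_j<\delta_*$. In all cases it is at least $\psi(Z_j)-C$. Hence
\[
\E\log\Delta_{j+1}-\E\log\Delta_j\ge2\kappa_0-C\,\mathbb P(\Delta_j\ge\delta_*).
\]
Since $\Delta_0=\xi$ and $\Delta_j\le2r_2$, the right-hand side can be at least $\kappa_0$ for only the first $\kappa_0^{-1}\log(2r_2/\xi)$ steps. Therefore $\mathbb P(\Delta_j\ge\delta_*)\ge c$ for some deterministic $j\le C\log(1/\xi)$.

After these $j$ maps, apply a uniform random rotation, and then a vertical translation uniform in $[-r_2,r_2]$. Given $Z_j$ and $Z_j'$, the two points end strictly on opposite sides of $\{S=0\}$ with probability $\Delta_j/(\pi r_2)$. By Fubini's theorem, we can fix all the random maps so that their composition $\Theta$ separates $Z$ and $Z+(0,\xi)$ in this way for all $Z$ in a set $E\subset\mathbb D$ of area at least $c_*$. The constant $c_*$ does not depend on $\xi$.

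\emph{Step 3: two elementary moves.} Let $U(Y,S)=(Y+S,S)$ and $V_\phi(Y,S)=(Y,S+\phi(Y))$. The map $J=V_{-\mathrm{id}}\,U\,V_{-\mathrm{id}}$ is the quarter turn $(Y,S)\mapsto(S,-Y)$, and $J^3V_{-\phi}J$ is the horizontal shear with profile $\phi$. Translations are products of shears with constant profiles. A rotation through $|\theta|\le\pi/2$ is the product of three linear shears, of slopes $-\tan(\theta/2)$, $\sin\theta$ and $-\tan(\theta/2)$. Every rotation is a product of two such rotations.

Each factor of $\Theta$ is thus a product of boundedly many moves $U$ and $V_\phi$, and $\Theta$ is a product of $O(\log(1/\xi))$ moves. The profiles $\phi$ and each of their derivatives are uniformly bounded on bounded sets. We can fix $L\ge r_2$, independent of $\xi$, such that all intermediate images of the disc $|Z|\le r_2$ lie in $[-L,L]^2$.

\emph{Step 4: performing the moves.} For $V_\phi$, multiply $\phi$ by a fixed cut-off that equals one on $[-L,L]$ and is supported in $(-2L,2L)$. Extend the product to a $4L$-periodic function $\tilde\phi$, and use $v=\tilde\phi(Y)\zeta(\tau)$ for one unit of time. The height $S$ moves monotonically between two values in $[-L,L]$. So $Y$ stays fixed, and the flow performs $V_\phi$.

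For $U$, fix a smooth pulse $A(\tau)\ge0$, compactly supported in $(0,\infty)$, that rises monotonically above $3L$ and then falls monotonically to zero. We require $|A'|=2$ wherever $L\le A\le3L$, and that $\{A>2L\}$ has length $4L$. Use $v=A'(\tau)$. A point at height $S\in[-L,L]$ crosses the switch twice, transversally, and returns to height $S$. The time it spends above the switch is the length of $\{A>2L-S\}$, which is $4L+S$. The flow therefore performs $U$, followed by a shift of one period in $Y$.

Concatenate these controls. The resulting flow performs $\Theta$, up to a shift in $Y$ common to both points. Finish with $v=2L\zeta(\tau)$ for one unit of time, which raises every point by $2L$, and set $v=0$ afterwards. For $Z\in E$, one of the two points crosses the switch transversally during this last lift and then moves with unit speed. The other stays below the switch. Before the lift, their $Y$-coordinates differed by at most $2L$. Both assertions follow for a large enough $C_*$.
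\end{proof}

\subsection{Proof of the rollout rates}

The lower bounds use a hypercube of systems, as in Assouad's method \cite{tsybakov}. Each system writes many small, independent displacements into a thin layer beside the switch, and then amplifies them. Rescaled stirring flows are used in a related way to show loss of regularity under Sobolev fields in \cite{alberti,bruenguyen}. Here the jump supplies the stirring velocity, and the smooth part of the field only has to steer.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{The family.} Choose orthonormal coordinates in which $H_1=\{x_2=0\}$ and a cube $Q$ centred at the origin lies in $\Omega$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, equal to one outside a subset of $(0,1)$ of length at most $c_*/(64L^2)$. For small $w>0$, apply Proposition~\ref{prop:amplifier} with $\xi=w^{\beta+1}\int\chi$, and set
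\[
\ell=\frac{T}{4\tau_*}\asymp\frac1{\log(1/w)}.
\]
For $\omega\in\{0,1\}^{\mathbb Z}$, define $f^\omega$ by $\dot x_3=\dots=\dot x_d=0$ and
\begin{align*}
\dot x_1&=\mathbf 1_{\{x_2>0\}},\\
\dot x_2&=\eta\,\ell^{\beta+1}w^\beta\,\chi\Bigl(\frac tw\Bigr)\sum_{j\in\mathbb Z}\omega_j\,\chi\Bigl(\frac{x_1}w-j\Bigr)+\eta\,\ell^\beta\,v\Bigl(\frac{x_1}\ell,\frac{t-T/4}\ell\Bigr).
\end{align*}
A function that varies on a scale $\delta\le1$ with amplitude $\delta^\beta$ has bounded $\|\cdot\|_\beta$ norm. We can therefore fix $\eta\in(0,1]$, independent of $w$ and $\omega$, so that the second component has norm at most one. The only jump is tangent to $H_1$. Hence $f^\omega\in\mathcal R^\beta$.

Introduce the variables
\[
x_1=\ell Y,\qquad x_2=\eta\,\ell^{\beta+1}(S-2L),\qquad t=T/4+\ell\tau.
\]
For $t\ge T/4>w$, the system is exactly \eqref{eq:model}. Let $\mathcal G_j$ be the set of initial states in $Q$ with
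\[
\chi(x_1/w-j)=1\qquad\text{and}\qquad(Y,S)\in E+(4L\mathbb Z\times\{0\}).
\]
Write $p_j=\mu(\mathcal G_j)$ and $p=\sum_jp_j$. The layer $Q\cap\{|S|\le L\}$ has measure of order $\ell^{\beta+1}$. For small $w$, the translates of $E$ fill a fraction at least $c_*/(16L^2)$ of it, and the condition on $\chi$ removes a fraction at most $c_*/(32L^2)$. Each $\mathcal G_j$ lies in a strip of width $w$. Thus
\begin{equation}\label{eq:masses}
p\ge c\,\ell^{\beta+1},\qquad p_j\le C_2wp.
\end{equation}

A state in $\mathcal G_j$ stays below the switch until time $T/4$, by which time its height $S$ has increased by $\omega_j\xi$. Its trajectory is unique and depends on $\omega$ only through $\omega_j$. Denote the two possibilities by $x^{(0)}$ and $x^{(1)}$. Proposition~\ref{prop:amplifier} gives
\begin{equation}\label{eq:gap}
|x^{(0)}(t;x_0)-x^{(1)}(t;x_0)|\ge T/4,\qquad x_0\in\mathcal G_j,\quad3T/4\le t\le T.
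\end{equation}
For a predictor $\hat x$ and $\iota\in\{0,1\}$, let
\[
e_j(\iota)=\int_{\mathcal G_j}\frac1T\int_{3T/4}^T|\hat x-x^{(\iota)}|^2\dd t\dd\mu.
\]
With $c_3=T^2/256$, we then have
\begin{equation}\label{eq:twopoint}
\RMSE(\hat x,f^\omega)^2\ge\sum_je_j(\omega_j),\qquad\frac{e_j(0)+e_j(1)}2\ge c_3p_j.
\end{equation}

\emph{Vector-field error.} Take $w=\eps/2$, and let $f^{\mathbf 0}$ and $f^{\mathbf 1}$ correspond to the two constant sequences. These fields differ by at most $\eps/2$. By \eqref{eq:gap}, their flows are at RMSE distance at least $T\sqrt p/8$. By Theorem~\ref{thm:tail} with $\beta=1$, there is a network $g$ with $\|g-f^{\mathbf 1}\|_\infty\le\eps/2$ whose rollouts are within $T\sqrt p/16$ of the flow of $f^{\mathbf 1}$. The pair $(f^{\mathbf 0},g)$ shows that $\mathcal E_{\rm field}(\eps)\ge T\sqrt p/16\ge c\,\ell^\gamma$.

\emph{Data.} Take $w=1/(8C_2N)$, and let the $\omega_j$ be independent fair bits. They affect the field only for $0<t<w$. Every Filippov solution has $0\le\dot x_1\le1$. During that time, a solution therefore remains in two adjacent strips of width $w$, which are determined by its initial state. The set of all solutions from a given initial state and time depends only on the two corresponding bits.

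Disclose these two bits with each trajectory. Given all the information held by the learner after $N$ trajectories, the undisclosed bits are still independent and fair. By \eqref{eq:masses}, the disclosed indices carry mass at most $2NC_2wp=p/4$. Then \eqref{eq:twopoint} gives $\E\RMSE(\hat x,f^\omega)^2\ge3c_3p/4$. Hence $\mathcal E_{\rm data}(N)\ge c\,\ell^\gamma$.

\emph{Bits.} Keep the same $w$ and the random $\omega$, and fix a predictor. By \eqref{eq:twopoint}, for each $j$ we can choose a value $\iota_j$ with $e_j(\iota_j)\ge c_3p_j$. Hoeffding's inequality and \eqref{eq:masses} give
\[
\mathbb P\Bigl(\sum_jp_j\mathbf 1_{\{\omega_j=\iota_j\}}\le\frac p4\Bigr)\le\exp\Bigl(-\frac{p^2}{8\sum_jp_j^2}\Bigr)\le\exp\Bigl(-\frac1{8C_2w}\Bigr)=e^{-N}.
\]
Since $2^Ne^{-N}<1$, for any family of $2^N$ predictors there is an $\omega$ at which all of them have squared error at least $c_3p/4$. Hence $\mathcal E_{\rm bits}(N)\ge c\,\ell^\gamma$.
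\end{proof}

For the upper bounds, any polynomial rate for the vector field is enough. We use short trajectories started on a grid, as in the stubble model of \cite{schotz}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The bound on $\mathcal E_{\rm field}$ follows from \eqref{eq:rmse}.

Let $h>0$ be small. For each region $\p_k$ that meets $B$, let $\mathcal N_k$ be the set of nodes $(x,t)\in h\mathbb Z^{d+1}$ with $x\in\p_k\cap B$, $\dist(x,\Sigma)>Mh$ and $0\le t\le T-h$. There are $O(h^{-d-1})$ nodes. The set $\p_k\cap B$ is convex with non-empty interior, so every point of $(\p_k\cap B)\times[0,T]$ is within $Ch$ of $\mathcal N_k$.

A trajectory started at a node $u\in\mathcal N_k$ stays in $\p_k$ for time $h$. Observe its endpoint in $\lceil h^{-5}\rceil$ independent runs, and let $\hat f_u$ be the averaged difference quotient. As an estimate of $f_k(u)$, it has bias $O(h)$ and Gaussian noise of standard deviation at most $\sigma h^{3/2}$ in each coordinate. With probability at least $1-Ch$, all these estimates have error at most $Ch$. Define, componentwise,
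\[
g_k(x,t)=\min_{u\in\mathcal N_k}\bigl(\hat f_u+M\|(x,t)-u\|_1\bigr),
\]
and clip each component to $[-M,M]$. This is a ReLU network. On the event above, every term in the minimum is at least $f_k(x,t)-Ch$. For $(x,t)\in(\p_k\cap B)\times[0,T]$, the term of the nearest node is at most $f_k(x,t)+Ch$.

Put $g_k=0$ for the remaining regions, and assemble the $g_k$ into $g\in\mathcal F_P^d$ on a ball large enough to contain $B$ and all rollouts. Then $\|g-f\|_\infty\le Ch$ on the good event, and the rollout error is bounded on its complement. The procedure uses $O(h^{-d-6})$ trajectories. Taking $h=CN^{-1/(d+6)}$ and applying \eqref{eq:rmse} proves the bound on $\mathcal E_{\rm data}$.

For $\mathcal E_{\rm bits}$, let $\hat f_u$ be $f_k(u)$ rounded to $h\mathbb Z^d$. The network is then described by $O(h^{-d-1}\log(1/h))$ bits, and the same choice of $h$ suffices.
\end{proof}

\begin{remark}[Other metrics]
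The bound \eqref{eq:rmse} is uniform in time, and \eqref{eq:gap} holds at $t=T$. Theorem~\ref{thm:main} therefore holds for the final-time RMSE as well. Quantiles behave differently. By Theorem~\ref{thm:tail}, the error is at most $\eps\exp(C\delta^{-1/(\beta+1)})$ outside a set of initial conditions of measure $\delta$. In particular, the median rollout error is $O(\eps)$.
\end{remark}

\section{A piecewise-constant example}\label{sec:example}

The systems $f^\omega$ change with the target accuracy, and their pieces oscillate on small scales. With intersecting hyperplanes, logarithmic stability occurs without either feature. The construction follows the idea of realising shift maps by flows \cite{moore,asarin}.

\begin{proposition}[A fixed system with logarithmic stability]\label{prop:baker}
Let $\Omega=[-1,1]^4$. There are a finite hyperplane arrangement in $\R^4$ and an autonomous refracting field $f$, constant on each region, with the following property. For every $\beta\ge1$ and all sufficiently small $\eps$, there is a smooth forcing $\varphi(t)$ with $\|\varphi\|_\beta\le\eps$ such that the flows of $f$ and $f+\varphi$ are at RMSE distance at least $c(\log(1/\eps))^{-3}$.
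\end{proposition}

\begin{proof}
Write the state as $(u,v,Z)$ with $Z=(Y,S)$. The first two coordinates form a clock,
\[
\dot u=-\sign v,\qquad\dot v=\sign u.
\]
It conserves $r=|u|+|v|$ and spends time $r$ in each quadrant.

On the open unit square, the baker's map is $(Y,S)\mapsto((Y+\iota)/2,\,2S-\iota)$, where $\iota=\mathbf 1_{\{S>1/2\}}$. Direct substitution shows that it equals $J\circ\Gamma\circ A\circ\Gamma$, where
\[
\Gamma(Y,S)=(Y+\mathbf 1_{\{S>1/2\}},S),\qquad A(Y,S)=(-2S,Y/2),\qquad J(Y,S)=(S,-Y).
\]
The maps $A,J\in SL_2(\R)$ are products of linear shears. The baker's map is thus a composition of finitely many shears $Z\mapsto Z+\phi_j(e_j^\perp\cdot Z)e_j$, applied in the order $j=1,\dots,k$. Here the $e_j$ are coordinate vectors and the $\phi_j$ are piecewise affine. Truncating them outside the range in use, we may assume $|\phi_j|\le b$.

Set $\dot Z=0$ outside the quadrant $u,v>0$. Inside it, set
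\[
\dot Z=kb\sum_{j=1}^k\sign(\phi_j)\,\mathbf 1_{\{0<kv/r-(j-1)<|\phi_j|/b\}}\,e_j,
\]
with $\phi_j$ evaluated at $e_j^\perp\cdot Z/r$. After multiplication by $r=u+v$, all the conditions are piecewise linear. The field is therefore constant on the regions of a finite arrangement. The $j$th summand does not depend on the coordinate along $e_j$, and the clock is divergence free. So the distributional divergence vanishes, and $f$ is refracting. The summands act one after another, the $j$th for time $r|\phi_j|/(kb)$. Each passage through the first quadrant thus applies the baker's map to $Z/r$.

Let $\xi=\eps^2$, and define $\ell\asymp1/\log(1/\eps)$ by $2^{T/(16\ell)}\xi=1$. Let $\varphi(t)$ equal $\xi\ell^{-1}\zeta(t/\ell)$ in the $S$-direction. Then $\|\varphi\|_\beta\le C\eps^2\ell^{-\beta-1}\le\eps$ for small $\eps$.

Consider initial states with $u<0<v$, $r\in[\ell,2\ell]$ and $Z/r\in(0,1)\times(0,1/2)$. The forcing raises $S$ by $\xi$ before the clock reaches the first quadrant. For almost all such states, after $j$ passages the two values of $S/r$ differ by $2^j\xi/r$ modulo one. The trajectories are then at least $r\dist(2^j\xi/r,\mathbb Z)$ apart for a time $3r$, which ends by $8\ell(j+1)$.

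Take $T/(16\ell)\le j\le T/(10\ell)$. Then $8\ell(j+1)\le T$ for small $\eps$, and $2^j\xi\ge1$. As $r$ runs over $[\ell,2\ell]$, the function $2^j\xi/r$ sweeps an interval of length at least $1/(2\ell)$, and its derivative varies by a factor of four. Hence $\dist(2^j\xi/r,\mathbb Z)\ge1/4$ for a fixed fraction of these $r$. The corresponding initial states have measure at least $c\ell^4$. Each $j$ therefore contributes at least $c\,\ell^4\cdot\ell\cdot\ell^2$ to the squared RMSE. Summing over the $c/\ell$ values of $j$ gives $c\ell^6$.
\end{proof}

By Theorem~\ref{thm:tail}, networks that approximate $f+\varphi$ closely enough have the same property. They lie within $2\eps$ of a fixed piecewise-constant field, and their rollout RMSE is at least $c(\log(1/\eps))^{-3}$.

\section{Discussion and conclusion}\label{sec:conclusion}

For refracting systems, uniform approximation of the vector field does imply approximation of the trajectories, uniformly over the class. The worst-case rate is logarithmic. Under \eqref{eq:cases}, the geometry-preserving networks of \cite{murari} attain it, and no other architecture, loss or sampling strategy improves on it. The error comes from a small set of trajectories that cross the switches many times. This explains why the mean-square error can decay logarithmically while the median error is linear in $\eps$, and it suggests reporting both.

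The lower bounds concern the worst case, and do not assert that a given benchmark such as PP04 is hard to learn. If almost every trajectory has at most $n_0$ crossings, Proposition~\ref{prop:product} bounds the error by $\eps(C/m)^{n_0+3}$. Lemma~\ref{lem:clearance} then bounds the RMSE by a power of $\eps$. Our upper bound on $\mathcal E_{\rm data}$ also relies on the learner choosing the initial conditions and the sampling step.

We have not determined the exact power of the logarithm for $\beta>2$, or for intersecting hyperplanes with $\beta>1$. Proposition~\ref{prop:baker} shows that, on general arrangements, the exponent for $\mathcal E_{\rm field}$ cannot be $(\beta+1)/2$ once $\beta>5$. Finding where it saturates, and treating curved switching surfaces, are left for future work.

\appendix

\section{Additional proofs for the error propagation result}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:clearance}]
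It suffices to show that, for small $\delta$, the trajectory fails to have clearance $\delta$ with probability $O(\sqrt\delta)$. By \eqref{eq:density}, the endpoint conditions fail with probability $O(\delta)$. By \eqref{eq:density} and Markov's inequality, the probability of spending time at least $\tau$ in a set $A$ is at most $C\operatorname{vol}(A\cap B)/\tau$. If the remaining condition fails, then $|s_r(x(t'))|<\delta$ for some $r$ and $t'$, and one of two cases occurs.

In the first case, $D_r(x(t'))<2\sqrt\delta$. The trajectory then spends time at least $\delta/M$ in the set $\{|s_r|<2\delta,\ D_r<3\sqrt\delta\}$. This set has volume $O(\delta^{3/2})$ in $B$, since hyperplanes parallel to $H_r$ do not contribute when $\delta$ is small. This case has probability $O(\sqrt\delta)$.

In the second case, $D_r(x(t'))\ge2\sqrt\delta$ and $|\nu_r(x(t'),t')|<\delta$. On a time interval of length $\sqrt\delta/M$ containing $t'$, the trajectory stays in a ball that meets no other hyperplane. On this interval $|\nu_r(x(t),t)|\le C\sqrt\delta$, and hence $|s_r(x(t))|\le C\delta$. This slab has volume $O(\delta)$ in $B$, so the probability is again $O(\sqrt\delta)$.
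\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Almost surely, all crossings lie on open facets and at times in $(0,T)$. Let $F\subset H_r$ be an open facet, and first let $\psi$ be continuous with compact support in $F\times(0,T)$. Extend it to be constant in the direction $a_r$. Substituting $u=s_r(x(t))$ near each crossing of $F$ gives
\[
\sum_{i:\,x(t_i)\in F}\psi(x(t_i),t_i)\le\liminf_{\delta\to0}\frac1{2\delta}\int_0^T\bigl(\psi\,|\nu_r|\,\mathbf 1_{\{|s_r|<\delta\}}\bigr)(x(t),t)\dd t.
\]
Fatou's lemma, \eqref{eq:density} and the continuity of $\nu_r$ across $F$ give the asserted inequality for this $\psi$. It is thus an inequality between Radon measures on $F\times(0,T)$, and extends to all Borel $\psi\ge0$. Summing over the facets completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grazing}]
For $\beta=1$ we have $\alpha_\rho=\rho$, and the claim is immediate. Let $1<\beta\le2$.

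We first prove a one-dimensional inequality. If $u$ is smooth on a compact interval and $\kappa>0$, then
\begin{equation}\label{eq:oned}
\int|u'|\,\mathbf 1_{\{|u|<\kappa|u'|\}}\le\kappa\Bigl(2\sup|u'|+\int|u''|\Bigr).
\end{equation}
Indeed, $F=\frac12(|u+\kappa u'|-|u-\kappa u'|)$ is Lipschitz and satisfies $|F|\le\kappa|u'|$. On the open set $\{|u|<\kappa|u'|\}$ it equals $u\sign u'$, so $F'=|u'|$. On the complement $|F|=\kappa|u'|$, so $|F'|=\kappa|u''|$ almost everywhere there. Integrating $F'$ gives \eqref{eq:oned}.

On a facet of $H_r$, the function $\nu$ is the restriction of some $\varphi=a_r^\top f_k$. We regard $\varphi$ as a function on $H_r\times\R\cong\R^d$, so that $G=|\nabla\varphi|$. It suffices to bound the integral over a fixed cube in this space. Convolution with an even mollifier at scale $\rho$ gives a smooth function $\tilde\varphi$ with
\[
|\varphi-\tilde\varphi|\le C\rho^\beta,\qquad|\nabla\varphi-\nabla\tilde\varphi|\le C\rho^{\beta-1},\qquad|\nabla^2\tilde\varphi|\le C\rho^{\beta-2}.
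\]
Fix a large constant $C'$. The set where $G\le C'\rho^{\beta-1}$ contributes $O(\rho^\beta)$. At the other points with $|\varphi|\le\alpha_\rho$, we have $G\le2|\nabla\tilde\varphi|$ and $\max\{\alpha_\rho,|\tilde\varphi|\}\le2\rho G$. With $\kappa=5\sqrt d\,\rho$, some coordinate $j$ then satisfies $\max\{\alpha_\rho,|\tilde\varphi|\}<\kappa|\partial_j\tilde\varphi|$. Applying \eqref{eq:oned} along coordinate lines, these points contribute at most
\[
\kappa\sum_{j=1}^d\int|\partial_j\tilde\varphi|\,\mathbf 1_{\{|\tilde\varphi|<\kappa|\partial_j\tilde\varphi|\}}\le C\kappa^2(1+\rho^{\beta-2})\le C\rho^\beta.\qedhere
\]
\end{proof}

\end{document}
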